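# The Speed Needed for Least Violating Control of Multi-Agent Systems under Local Signal Temporal Logic Distance Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When local signal temporal logic tasks conflict, Lindemann and Dimarogonas ask each agent to maximize its robustness up to a precision $\delta$. We determine how fast the agents must be able to move to do so, comparing each agent with the best robustness available to it given the motion of the others. The tasks are conjunctions of Euclidean distance predicates with bounded data in dimension at least two. The team starts at an equilibrium, and its leaders have at most unit speed. On an acyclic dependency graph of depth $D$, deterministic local schemes, which are precise however the other agents move, need speed of order $\delta^{-D/2}$. A memoryless funnel law attains this order. If the graph has a directed cycle, every local scheme fails for small $\delta$, whatever its speed. With coordination, the optimal order on acyclic graphs drops to $\delta^{-(1-2^{-D})}$. For always tasks with a common time window, it is enough that agents announce their next waypoint, and the upper and lower bounds agree up to an absolute constant.

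## I. Introduction

In bottom-up control of multi-agent systems, each agent receives its own temporal logic task, and these tasks may conflict. Lindemann and Dimarogonas [1] study this situation for signal temporal logic (STL) [2]. They combine space robustness [3] with prescribed performance control [4], [5]. An agent that cannot satisfy its task lowers its robustness target in steps of size $\delta$, with the aim of maximizing robustness up to precision $\delta$. The input becomes unbounded before each such repair [1, Remark 3]. This leaves open how much actuation the precision itself requires.

Later work treats conflicting tasks with barrier functions [6]. Acyclic task graphs are handled by contracts in [7] and under input limits in [8], while [9] uses observers to relax the communication requirements. These papers give sufficient conditions for particular controllers. The closest lower bound comes from mobile facility location. Bereg, Bhattacharya, Kirkpatrick, and Segal [10] show that speed of order $\delta^{-1/2}$ is necessary and sufficient to track a $(1+\delta)$-approximate Euclidean center of moving points in the plane. This is essentially the case $D=1$ below, and we use the same geometric mechanism. Amplification along chains is also studied as string instability [11], [12]. The impossibility result in [12] covers nonlinear controllers, but concerns double integrators with identical sampled controllers and relative measurements.

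We determine the required speed for Euclidean distance tasks on every acyclic dependency graph, in the setting of Section III. For deterministic local schemes, the factors $\delta^{-1/2}$ multiply along the longest path. This does not follow from [10], since an adversary moves only the leaders and each intermediate agent chooses its own trajectory. In fact, the factors do not multiply when agents coordinate. The optimal exponent is then $1-2^{-D}$, which stays below one at every depth. The repeated square root behind this exponent is familiar from error bounds for convex inequalities [13]. To our knowledge, both exponents are new for every $D\ge2$, as is the impossibility of local schemes on graphs with a cycle.

Section II collects preliminaries and Section III states the problem. Section IV proves the upper and lower bounds. Section V relates them to the repair scheme of [1], and Section VI concludes.

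## II. Preliminaries

The Euclidean norm is $\|\cdot\|$, and $B(r)$ is the closed ball of radius $r$ about the origin of $\mathbb R^n$. Throughout, $n\ge2$. The *speed* of a trajectory is its Lipschitz constant. Two classical results are needed for Theorem 5.

**Lemma 1** [14, Ch. 3]. *If $A\subseteq\mathbb R^p\times\mathbb R$ is semialgebraic, then the number of connected components of $\{\lambda:(\theta,\lambda)\in A\}$ is bounded independently of $\theta$.*

**Lemma 2** [15]. *The total variation of a continuous function $f:[0,1]\to\mathbb R$ equals $\int_{\mathbb R}\#f^{-1}(c)\,dc$.*

### A. Signal Temporal Logic

A predicate $h(x)\ge0$ has robustness $h(x)$. The robustness $\rho^\psi(x)$ of a conjunction $\psi$ of predicates is the minimum of their robustness values. For a continuous signal $x$, always and eventually formulas have robustness [3]

$$\rho^{G_{[a,b]}\psi}(x,0)=\min_{t\in[a,b]}\rho^\psi(x(t)),\qquad \rho^{F_{[a,b]}\psi}(x,0)=\max_{t\in[a,b]}\rho^\psi(x(t)).$$

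We use these exact semantics. The smooth approximation in [1] is discussed in Section V.

### B. Leaders, Followers, and Depth

Consider $M$ agents $v_i$ with positions $x_i\in\mathbb R^n$ and stacked state $x$. The dependency graph $\mathcal G$ is directed and has no self-loops. An edge from $v_j$ to $v_i$ means that the task of $v_i$ may depend on $v_j$, which is then a *predecessor* of $v_i$.

Agents without predecessors are *leaders*. Their motion results from their own tasks and disturbances, and we regard it as exogenous. All other agents are *followers* and obey $\dot x_i=u_i$ unless stated otherwise. We assume that there is at least one follower and that each follower can be reached from a leader.

If $\mathcal G$ is acyclic, the depth of an agent is the number of edges in a longest path ending at it. The *depth* $D$ of $\mathcal G$ is the largest depth of an agent.

## III. Problem Statement

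Each follower has a formula $\phi_i=G_{[a_i,b_i]}\psi_i$ or $\phi_i=F_{[a_i,b_i]}\psi_i$, where

$$\psi_i=\bigwedge_k\big(\|x_i-p_{ik}\|\le c_{ik}\big).\tag{1}$$

Each *target* $p_{ik}$ is either a fixed *landmark* $d_{ik}$ or a point $x_j+d_{ik}$ with $v_j$ a predecessor of $v_i$. The following assumption fixes the units of length and time.

**Assumption 1.** Leaders stay in $B(1)$ and have speed at most one. In (1), $\|d_{ik}\|\le1$, $c_{ik}\in[0,1]$, and at least one target of each follower is a landmark.

Define the cost, the optimal cost, and the gap of a follower by

$$J_i(x):=-\rho^{\psi_i}(x)=\max_k\big(\|x_i-p_{ik}\|-c_{ik}\big),\qquad J_i^*(x):=\min_{x_i}J_i(x),\qquad e_i:=J_i-J_i^*.$$

The function $J_i$ is convex in the whole state $x$. Along a trajectory we write $J_i(t)$, $J_i^*(t)$, and $e_i(t)$.

Problem 1 of [1] does not name the maximum against which precision is measured. We use the best robustness that the agent could have obtained by changing only its own trajectory. This matches [1, Example 2], where an agent settles between two others that it cannot both stay close to.

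**Definition 1 (Precision).** Follower $v_i$ is *$\delta$-precise* if

$$\max_{t\in[a_i,b_i]}J_i(t)\le\max_{t\in[a_i,b_i]}J_i^*(t)+\delta$$

for an always formula, or if the same holds with both maxima replaced by minima for an eventually formula.

In particular, $v_i$ is $\delta$-precise for both operators and every window if $e_i(t)\le\delta$ for all $t$.

**Remark 1.** Adding a common constant to the radii of a formula changes neither gaps nor precision. The radii therefore only need to differ by at most one, and all formulas constructed below can be made satisfiable with positive robustness. The landmark gives well-posedness in the sense of [1, Assumption 3].

**Definition 2 (Instance).** An *equilibrium* is a state with leaders in $B(1)$, followers in $B(8)$, and all gaps zero. An *instance* on $\mathcal G$ consists of formulas and leader trajectories satisfying Assumption 1, together with an initial equilibrium.

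Equilibria always exist by Lemma 4.

**Definition 3 (Local Scheme).** A *local scheme* with precision $\delta$ gives each follower a deterministic causal map. The map takes $\phi_i$ and arbitrary locally Lipschitz trajectories of the predecessors. It returns a locally Lipschitz trajectory of $v_i$ that starts with $e_i=0$ and makes $v_i$ $\delta$-precise. In a *closed-loop trajectory*, every follower obeys its map.

These maps may be nonlinear, time-varying, or hybrid. They may have memory and differ between agents.

**Definition 4 (Coordinated Scheme).** A *coordinated scheme* with precision $\delta$ makes all followers $\delta$-precise, using all formulas, the initial state, and the past motion of the leaders.

**Problem 1.** Given $\mathcal G$ and $\delta$, find the smallest bound on the follower speeds that can be guaranteed over all instances

- Case A) by a local scheme with precision $\delta$,
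- Case B) by a coordinated scheme with precision $\delta$.

## IV. Problem Solution

Section IV-A studies the best response of one follower. Case A is solved in Sections IV-B and IV-C, and Case B is treated in Section IV-D.

### A. Best Responses

The next lemma is the usual stability estimate for Euclidean Chebyshev centers, adapted to (1).

**Lemma 3.** *The cost $J_i$ has a unique minimizer $z_i$ with respect to $x_i$. It depends continuously on the predecessors, and*

$$\|x_i-z_i\|^2\le2(J_i^*+1)e_i+e_i^2.\tag{2}$$

*Displacing each predecessor by at most $\eta$ changes $J_i$ and $J_i^*$ by at most $\eta$. While the predecessors lie in $B(9)$, we have $J_i^*\le10$ and $z_i\in B(8)$, and such a displacement moves $z_i$ by at most $8\sqrt\eta$.*

*Proof.* Let $z$ be a minimizer, and call a target active if it attains the maximum in $J_i$ at $z$. For each $y$ there is an active target $p$ with $(z-p)^T(y-z)\ge0$. Otherwise, a small step from $z$ towards $y$ would reduce the cost. With $r:=\|z-p\|\in[J_i^*,J_i^*+1]$, this gives

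$$\|y-p\|^2\ge r^2+\|y-z\|^2.\tag{3}$$

For $y=x_i$, the left side is at most $(r+e_i)^2$. This proves (2) and uniqueness.

A displacement by $\eta$ changes each term of $J_i$ by at most $\eta$. The old minimizer therefore has gap at most $2\eta$ afterwards, and (2) gives continuity.

Now let the predecessors lie in $B(9)$. The targets lie in $B(10)$, so $J_i^*\le10$. The landmark gives $r\ge J_i^*\ge\|z\|-2$, while (3) with $y=0$ gives $r^2+\|z\|^2\le100$. Hence $\|z\|\le8$. For $\eta\le5$, (2) bounds the squared displacement of $z$ by $44\eta+4\eta^2\le64\eta$. For $\eta>5$, the displacement is at most $16\le8\sqrt\eta$. ∎

**Lemma 4.** *Every configuration $x_L$ of leaders in $B(1)$ extends to an equilibrium. If $\mathcal G$ is acyclic, this equilibrium $\Phi(x_L)$ is unique, and displacing each leader by at most $\eta\le1$ moves each agent of $\Phi(x_L)$ by at most $64\eta^{2^{-D}}$.*

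*Proof.* Existence follows from Lemma 3 and Brouwer's theorem. On an acyclic graph, the positions are determined in order of depth. By induction, an agent of depth $k$ moves by at most $8\big(64\eta^{2^{-(k-1)}}\big)^{1/2}=64\eta^{2^{-k}}$. ∎

All lower bounds use the following building block. A follower is a *link* if its radii equal one and its targets are two landmarks $\pm\ell$ with $\|\ell\|=1$, together with one or two moving targets. For a link, $R_i:=J_i+1$ is the largest distance to a target, and $R_i^*:=J_i^*+1\ge1$ is the radius of the smallest ball containing the targets.

If $p,p'$ are antipodal on a sphere with center $o$ and radius $L$, the parallelogram law gives

$$\max\big(\|y-p\|,\|y-p'\|\big)^2\ge L^2+\|y-o\|^2.\tag{4}$$

**Example 1.** Let $\ell,\nu$ be orthonormal, and consider a link with moving target $q$. If $q\in B(1)$, the best response is the origin. If $q=\ell+2s\nu$, the best response is $s\nu$, although $q$ is within $2s^2$ of $B(1)$. The square root in Lemma 3 is therefore attained.

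**Lemma 5.** *Let $\ell,\nu$ be orthonormal, $\sigma\in(0,1)$, and $\mu:=\sqrt{1-\sigma^2}\,\ell+\sigma\nu$. Consider the points $\ell$, $-\ell$, and $\mu+y$.*

1. *If $z$ is within $\sqrt{1+S^2}$ of all three, where $S\ge0$, then $\|z\|\le S$ and $\sigma\nu^Tz\ge\mu^Ty-S^2$.*
2. *If $\|y\|\le\sigma s$ with $0\le s\le\sigma$, then $s\nu$ is within $\sqrt{1+s^2}$ of all three.*

*Proof.* 1) The first two points give $\|z\|^2+2|\ell^Tz|\le S^2$. The third gives

$$1+\mu^T(y-z)\le\|\mu+y-z\|\le1+S^2/2.$$

Hence $\mu^Ty-S^2/2\le\mu^Tz\le S^2/2+\sigma\nu^Tz$.

2) The first two points are at distance $P:=\sqrt{1+s^2}$ from $s\nu$. Put $Q:=\|\mu-s\nu\|=\sqrt{1+s^2-2\sigma s}$. Since $P^2+Q^2\le2$, we have $P+Q\le2$. Thus $P-Q=2\sigma s/(P+Q)\ge\sigma s\ge\|y\|$. ∎

In the instances constructed below, all formulas have the form $G_{[0,1]}\psi_i$ and all agents start at the origin, which is an equilibrium. Agents are renumbered as convenient. Leaders that are not mentioned remain at rest, and followers that are not mentioned have $\psi_i=(\|x_i\|\le1)$.

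### B. Local Schemes on Acyclic Graphs

We place a funnel on the gap $e_i$. Its boundary then moves with the attainable robustness, so no repairs are needed. With a reciprocal gain as in funnel control [16], let

$$u_i:=\frac{z_i-x_i}{\delta-e_i}.\tag{5}$$

Evaluating (5) requires one convex minimization in $\mathbb R^n$ and no velocity measurements.

**Theorem 1.** *Let $0<\delta\le1/25$. The law (5) is a local scheme with precision $\delta$. If $\mathcal G$ is acyclic, then on every instance it keeps $e_i<\delta$, and a follower of depth $k$ has speed and input at most $(21/\sqrt\delta)^k$. These bounds also hold for $\dot x_i=u_i+w_i$ with measurable disturbances $\|w_i\|\le1$.*

*Proof.* We first treat one follower (Step A) and then the network (Step B).

*Step A.* Suppose that the predecessors have speed at most $V\ge1$ on a bounded interval $[0,T]$. On the open set where $e_i<\delta$, the law (5) is continuous in time and locally Lipschitz in $x_i$. There is thus a unique maximal solution.

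With the predecessors frozen, convexity shows that the point $x_i+\lambda(z_i-x_i)$ has gap at most $(1-\lambda)e_i$ for $\lambda\in[0,1]$. The predecessors change the gap at rate at most $2V$, and the disturbance changes it at rate at most one. Hence, almost everywhere,

$$\dot e_i\le-\frac{e_i}{\delta-e_i}+2V+1.$$

Since $e_i(0)=0$, it follows that $e_i/(\delta-e_i)\le2V+1$, and so

$$\frac1{\delta-e_i}\le\frac{2V+2}{\delta}\le\frac{4V}{\delta}.$$

Together with (2), this confines the solution to a compact subset of its domain. It therefore exists on $[0,T]$, is Lipschitz, and satisfies $e_i<\delta$.

*Step B.* If the predecessors also stay in $B(9)$, Lemma 3 gives $\|x_i-z_i\|\le5\sqrt\delta\le1$ and $x_i\in B(9)$. Thus $\|u_i\|\le20V/\sqrt\delta$ and $\|\dot x_i\|\le21V/\sqrt\delta$. Induction on depth, starting with $V=1$, completes the proof. ∎

The lower bound uses only two properties of local schemes. The first is that a follower cannot count on its situation becoming worse later.

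**Lemma 6.** *Under a local scheme with precision $\delta$, a follower with formula $G_{[0,1]}\psi_i$ satisfies*

$$J_i(t)\le\max_{t'\in[0,t]}J_i^*(t')+\delta\qquad\text{for all }t\in[0,1].\tag{6}$$

*Proof.* Freeze the predecessors from time $t$ onward. By causality, $x_i$ is unchanged on $[0,t]$, and $J_i^*$ is constant afterwards. Precision for the frozen trajectories gives (6). ∎

The second property concerns information. Call an assignment of continuous trajectories to the instances on an acyclic graph *one-way* if the trajectory of each follower $v_i$ is determined by the complete leader trajectories, by $\phi_i$, and by the formulas of the agents from which $v_i$ can be reached. Local schemes are one-way. The definition also allows unlimited messages along the edges and knowledge of the leaders' future motion.

**Theorem 2.** *Let $\mathcal G$ be acyclic with depth $D$, let $0<\delta\le1/900$, and put $N:=\lfloor1/(30\sqrt\delta)\rfloor$. Consider a one-way assignment that satisfies (6) whenever all formulas have the form $G_{[0,1]}\psi_i$, such as a local scheme with precision $\delta$. On some instance with at most three predicates per formula, a follower has speed at least*

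$$N^D\ge\big(60\sqrt\delta\big)^{-D}.$$

*Proof.* Take a longest path $v_0,\dots,v_D$, so that $v_0$ is a leader, and put $\eta:=90\delta\le1/10$. Say that a trajectory $y$ *crosses a shell within time $\tau$* if there are $r\ge0$ and $0\le t_0<t_1\le1$ such that $r+\eta\le1/5$, $t_1-t_0\le\tau$, and

$$\|y\|\le r\ \text{ on }[0,t_0],\qquad\|y\|\le r+\eta\ \text{ on }[0,t_1],\qquad\|y(t_1)\|=r+\eta.$$

Let $v_0$ move a distance $\eta$ along a ray at unit speed and then stop. It crosses a shell within time $\eta$.

Suppose that $\phi_1,\dots,\phi_{k-1}$ have been chosen and that $x_{k-1}$ crosses a shell within time $\tau$. Since the assignment is one-way, the choice of $\phi_k,\dots,\phi_D$ does not affect $x_{k-1}$. We choose $\phi_k$ (Step A) so that $x_k$ crosses a shell within time $\tau/N$ (Step B).

*Step A.* Put

$$r':=r+\eta,\qquad\mu:=x_{k-1}(t_1)/r',\qquad s:=6\sqrt\delta,\qquad L:=\sqrt{1+s^2}\le1.02.$$

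Choose orthonormal $\ell,\nu$ with $L\mu=\ell+s\nu$. Let $q:=\ell+2s\nu$ and $d:=q-r'\mu$. Make $v_k$ a link with landmarks $\pm\ell$ and moving target $x_{k-1}+d$.

Since $q^T\mu=(1+2s^2)/L\ge1$, we have $\|d\|^2\le(1-r')^2+4s^2$. Using $r'\le1/5$,

$$\|d\|\le1-r'+\frac{2s^2}{1-r'}\le1-r'+90\delta=1-r.$$

In particular, Assumption 1 holds.

*Step B.* On $[0,t_0]$ all three targets lie in $B(1)$, so $R_k^*=1$. By (6) and (4),

$$\|x_k(t)\|\le\sqrt{2\delta+\delta^2}<1.5\sqrt\delta\qquad\text{for }t\le t_0.$$

Next, $d-s\nu=(L-r')\mu$. On $[0,t_1]$ all three targets therefore lie within $L$ of $s\nu$, and (6) gives $R_k(t_1)\le L+\delta$. At time $t_1$ the moving target equals $q$. The points $q$ and $-\ell$ are antipodal on the sphere of radius $L$ about $s\nu$. By (4),

$$\|x_k(t_1)-s\nu\|\le\sqrt{2L\delta+\delta^2}<1.5\sqrt\delta,$$

so $\|x_k(t_1)\|>4.5\sqrt\delta$.

The radii $1.5\sqrt\delta+j\eta$, for $j=0,\dots,N$, are at most $4.5\sqrt\delta<1/5$. The times at which $\|x_k\|$ first reaches them all lie in $(t_0,t_1]$. Two consecutive such times differ by at most $\tau/N$, and they show that $x_k$ crosses a shell within time $\tau/N$.

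After $D$ steps, $v_D$ covers a distance of at least $\eta$ in time at most $\eta/N^D$. ∎

### C. Local Schemes on Graphs with a Cycle

On a cycle, the amplification in Example 1 feeds back into itself.

**Theorem 3.** *Let $\mathcal G$ contain a directed cycle, and let $0<\delta\le10^{-6}/M$. There is an instance with formulas $G_{[0,1]}\psi_i$, each with at most four predicates, on which no continuous trajectory satisfies (6) for all followers. Consequently, no local scheme with precision $\delta$ has a closed-loop trajectory on $[0,1]$ for this instance.*

*Proof.* We construct the instance (Step A), bound how far the agents can advance (Step B), and show that one of them must advance further (Step C).

*Step A.* Choose a cycle and a shortest path to it from a leader $v_0$. Let $v_1$ be the end of this path and $v_2$ the next agent on the cycle. Every other follower $v_i$ on the path or the cycle is a *relay*, with

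$$\psi_i=(\|x_i-x_j\|\le0)\wedge(\|x_i\|\le1),$$

where $v_j$ is the preceding agent. Let $y'$ and $y''$ be the positions of the agents preceding $v_1$ on the cycle and on the path, respectively.

Put $\sigma:=1/4$ and $S:=1/100$. Choose unit vectors $\nu_1,\nu_2$ with $\nu_1^T\nu_2=\sigma$, and define unit vectors $\ell_i\perp\nu_i$ by

$$\nu_2=\sqrt{1-\sigma^2}\,\ell_1+\sigma\nu_1,\qquad\nu_1=\sqrt{1-\sigma^2}\,\ell_2+\sigma\nu_2.$$

Make $v_1$ a link with targets $\pm\ell_1$, $\nu_2+y'$, and $\nu_2+y''$. Make $v_2$ a link with targets $\pm\ell_2$ and $\nu_1+x_1$. The leader follows $x_0(t)=\min(t,S)\nu_2$.

*Step B.* Suppose that a continuous trajectory satisfies (6). Initially $R_1^*=R_2^*=1$. Let $T$ be the first time in $[0,S]$ at which one of them equals $\sqrt{1+S^2}$, and let $T:=S$ if there is no such time.

Since $M\ge3$, we have $3\delta\le0.01S^2$. On $[0,T]$, (6) and (4) give $\|x_i\|^2\le S^2+3\delta\le1.01S^2$ for $i=1,2$. A relay has $J_i^*=0$ while its preceding agent is in $B(1)$, and by (6) it then stays within $\delta$ of that agent. Induction along the relays gives $\|y'-x_2\|\le M\delta$ and $\|y''-x_0\|\le M\delta$. In particular, $x_1,y',y''\in B(2S)$ on $[0,T]$.

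Part 1 of Lemma 5, applied to $z_2$ and $z_1$, yields

$$\nu_1^Tx_1,\ \ \nu_2^Ty',\ \ \nu_2^Ty''\ \le\ \sigma S+S^2=0.26S.\tag{7}$$

It follows that, on $[0,T]$,

$$\nu_1^Tx_1,\ \ \nu_2^Tx_2,\ \ \nu_2^Tx_0\ \le\ 0.27S.\tag{8}$$

The last inequality implies $T<S$. Hence $R_i^*(T)=\sqrt{1+S^2}$ for some $i\in\{1,2\}$.

*Step C.* Consider this agent at time $T$. The center $z_i$ of the smallest enclosing ball is a convex combination $\sum_k\lambda_kp_k$ of targets on its boundary. Therefore

$$1+S^2=\sum_k\lambda_k\|p_k-z_i\|^2=\sum_k\lambda_k\|p_k\|^2-\|z_i\|^2.$$

The landmarks have norm one. By (7), each moving target satisfies $\|p_k\|^2-1\le0.52S+4S^2=0.56S$. The moving targets thus have total weight at least $S/0.56$. Each of them has $\nu_i^Tp_k\ge\sigma-2S=0.23$, and the landmarks are orthogonal to $\nu_i$. Consequently,

$$\nu_i^Tz_i\ge\frac{0.23}{0.56}S>0.4S.$$

At time $T$, $J_i^*$ equals its running maximum, so (6) gives $e_i\le\delta$. By (2), $\|x_i-z_i\|\le\sqrt{3\delta}\le0.1S$. Thus $\nu_i^Tx_i>0.3S$, which contradicts (8). The last claim follows from Lemma 6. ∎

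### D. Coordinated Schemes

We now show that neither hypothesis of Theorem 2 can be dropped. First, announced waypoints let the followers dispense with (6).

**Theorem 4.** *Let $0<\delta\le1$. Suppose that all followers have always formulas and that any two distinct numbers among $0$ and the window endpoints differ by at least $\delta/4$. There is a coordinated scheme with precision $\delta$ and speed at most*

- *$256\,\delta^{-(1-2^{-D})}$ if $\mathcal G$ is acyclic with depth $D$,*
- *$64/\delta$ for arbitrary $\mathcal G$.*

*On an acyclic graph, the only coordination needed is a common time grid and one announced waypoint per follower and grid step.*

*Proof.* Choose a grid $0=t_0<t_1<\cdots$ that contains all window endpoints and has steps in $[\delta/4,\delta/2]$. Put $t_{-1}:=0$ and $X^0:=x(0)$. At time $t_j$, compute an equilibrium $X^{j+1}$ with the leaders at $x_L(t_j)$. On an acyclic graph, this is done in order of depth: each follower computes its best response to the sampled leader positions and the announced waypoints of its other predecessors, and announces it.

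For $t=(1-\lambda)t_j+\lambda t_{j+1}$ with $\lambda\in[0,1]$, let the followers occupy their positions in $X(t):=(1-\lambda)X^j+\lambda X^{j+1}$. The position of a leader in $X(t)$ differs from its true position by at most

$$(1-\lambda)(t-t_{j-1})+\lambda(t-t_j)=(1-\lambda)(t_j-t_{j-1})+\lambda(t_{j+1}-t_j)\le\delta/2.$$

Lemma 3, convexity of $J_i$, and the equilibrium property give

$$\begin{aligned}J_i(t)&\le J_i(X(t))+\delta/2\\&\le(1-\lambda)J_i^*(X^j)+\lambda J_i^*(X^{j+1})+\delta/2\\&\le(1-\lambda)J_i^*(t_j)+\lambda J_i^*(t_{j+1})+\delta.\end{aligned}$$

Since the window endpoints are grid points, $v_i$ is $\delta$-precise.

Each step lasts at least $\delta/4$. During a step, a follower moves by at most $16$. On an acyclic graph it moves by at most $64(\delta/2)^{2^{-D}}$, by Lemma 4. ∎

For the common window $[0,1]$ on an acyclic graph, this scheme is one-way. The next scheme instead retains (6), but adapts the pace of each follower to the agents that depend on it. It covers eventually formulas and arbitrary windows.

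**Theorem 5.** *Let $\mathcal G$ be acyclic with depth $D$, and let $0<\delta\le1$. There is a coordinated scheme that keeps $e_i\le\delta$ at all times with speed at most $K\delta^{-(1-2^{-D})}$. The constant $K$ depends only on $n$, $\mathcal G$, and the number of predicates.*

*Proof.* Put $h:=\delta/4$ and $x_L(-h):=x_L(0)$. During $[jh,(j+1)h]$, traverse the curve

$$\Gamma(\lambda):=\Phi\big((1-\lambda)x_L((j-1)h)+\lambda x_L(jh)\big),\qquad\lambda\in[0,1],$$

at constant speed, and let the followers occupy their positions on it. The leader positions on $\Gamma$ are within $2h=\delta/2$ of the true ones. Hence $e_i\le\delta$ by Lemma 3.

It remains to bound the length of $\Gamma$. Fix the agent, if any, to which each target refers; there are finitely many choices. The equilibrium condition is a first-order statement over the reals. By the Tarski–Seidenberg theorem, the condition that a given coordinate of $\Gamma(\lambda)$ equals $c$ is semialgebraic in $\lambda$, $c$, the formula data, and the two leader samples.

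Lemma 1 bounds the number of components of every such level set by one constant $K_0$. Only countably many levels can contain an interval, so almost every level is attained at most $K_0$ times. By Lemmas 2 and 4, each coordinate has total variation at most $64K_0h^{2^{-D}}$. The speed is therefore at most $64nMK_0h^{2^{-D}-1}$. ∎

No further information improves the exponent.

**Theorem 6.** *Let $\mathcal G$ be acyclic with depth $D$, and let $0<\delta\le2^{-16}$. There is an instance with formulas $G_{[0,1]}\psi_i$, each with at most three predicates, on which every trajectory that makes all followers $\delta$-precise has a follower with speed at least*

$$2^{-22}\,\delta^{-(1-2^{-D})}.$$

*In particular, this holds when the leader trajectories are known in advance.*

*Proof.* We choose a sequence of scales (Step A) and then propagate a displacement through them (Step B).

*Step A.* Put $s_0:=64\delta\le2^{-10}$. Let $m$ be the largest integer in $\{1,\dots,D\}$ with $\vartheta:=s_0^{2^{-m}}\le1/32$. If $m<D$, then $\vartheta>2^{-10}$. In either case, $\vartheta\ge2^{-10}\delta^{2^{-D}}$. For $k=1,\dots,m$, define

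$$\beta_k:=2^{-3-\min(k,\,m+1-k)},\qquad s_k:=\sqrt{\beta_ks_{k-1}},\qquad\sigma_k:=\frac{s_{k-1}}{s_k}=\frac{s_k}{\beta_k}.$$

We have $s_k\le\vartheta^{2^{m-k}}\le2^{-5-(m-k)}\le\beta_k/2$. Hence $16s_k\le\sigma_k\le1/2$ and $s_k\ge2s_{k-1}$. Since $s_1^2=4\delta$,

$$\sum_{k=1}^m\beta_k\le\frac14,\qquad\sum_{k=1}^m\frac{3\delta}{s_k^2}\le1.\tag{9}$$

Moreover,

$$s_m=\vartheta\prod_{k=1}^m\beta_k^{2^{-(m+1-k)}}\ge\vartheta\prod_{j\ge1}2^{-(3+j)2^{-j}}=\frac{\vartheta}{32}.\tag{10}$$

*Step B.* Take a path $v_0,\dots,v_m$ that starts at a leader. Choose a unit vector $\nu_0$ and, successively, orthonormal pairs $\ell_k,\nu_k$ with

$$\nu_{k-1}=\sqrt{1-\sigma_k^2}\,\ell_k+\sigma_k\nu_k.$$

Make $v_k$ a link with targets $\pm\ell_k$ and $\nu_{k-1}+x_{k-1}$. The leader follows $x_0(t)=\min(t,s_0)\nu_0$. By (9),

$$A_k:=1-2\sum_{j=1}^k\beta_j\ge\frac12,\qquad C_k:=\Big(1+\sum_{j=1}^k\frac{3\delta}{s_j^2}\Big)^{1/2}\le\sqrt2.$$

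We claim that precision forces

$$\|x_k(t)\|\le C_ks_k\ \text{ on }[0,1],\qquad\nu_k^Tx_k(s_0)\ge A_ks_k.\tag{11}$$

This holds for $k=0$. Assume it for $k-1$, and put $s:=C_{k-1}s_k\le\sigma_k$. Then $\|x_{k-1}\|\le\sigma_ks$, so part 2 of Lemma 5 gives $R_k^*\le\sqrt{1+s^2}$ on $[0,1]$. By precision,

$$R_k(t)\le\sqrt{1+s^2}+\delta\le\sqrt{1+s^2+3\delta}=\sqrt{1+C_k^2s_k^2}.$$

Part 1 of Lemma 5 now gives $\|x_k(t)\|\le C_ks_k$ and

$$\sigma_k\nu_k^Tx_k(s_0)\ge A_{k-1}s_{k-1}-2s_k^2=A_ks_{k-1}.$$

Division by $\sigma_k$ proves (11).

By (10) and (11), $v_m$ moves at least $\vartheta/64$ from the origin in time $64\delta$. Its speed is at least $2^{-12}\vartheta/\delta\ge2^{-22}\delta^{2^{-D}-1}$. ∎

## V. Discussion

The table summarizes the optimal speed as $\delta\to0$, with the graph, the dimension, and the number of predicates fixed.

| Dependency graph | Local schemes | Coordinated schemes |
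|---|---|---|
| Acyclic, depth $D$ | $\Theta(\delta^{-D/2})$ | $\Theta(\delta^{-(1-2^{-D})})$ |
| With a directed cycle | impossible | $O(\delta^{-1})$ for always tasks as in Theorem 4 |

The two exponents agree only for $D=1$. To see the effect of a speed limit, take always tasks on $[0,1]$ and a limit $V\ge256$. By Theorem 2, a local scheme cannot guarantee a precision below $V^{-2/D}/3600$, which tends to a positive constant as $D$ grows. By Theorem 4, waypoints achieve precision $256/V$ on every graph. The constants have not been optimized.

*The repair scheme of [1].* If all agents have always tasks on a common window $[0,b]$, the timing test for the collaborative second repair stage is never passed. The scheme is then one-way on acyclic graphs and uses $b$ only to stop. For any scheme whose motion does not depend on $b$, precision for every $b$ implies (6). With precision understood as in Definition 1, no choice of funnels or repair steps can therefore avoid Theorem 2. By Theorem 3, no such choice gives arbitrarily fine precision on graphs with a cycle.

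*Smooth semantics.* The approximation in [1] differs from the minimum of $q$ predicates by at most $\ln q$. Our examples have $q\le4$. If they are scaled to a length unit $R_0$, precision $\delta'$ in the smooth semantics implies precision $(\delta'+\ln4)/R_0$ in our units. The lower bounds apply with this value of $\delta$ once $R_0$ is large enough.

*Other dynamics.* The lower bounds concern trajectories only. For the control-affine dynamics of [1], the speed on a bounded set is at most a constant times $1+\|u_i\|$. They are therefore also lower bounds on the peak input.

*Other predicates.* The Euclidean geometry matters. If (1) uses the maximum norm, a best response is given in each coordinate by the midpoint of $\max_k(p_{ik}-c_{ik})$ and $\min_k(p_{ik}+c_{ik})$. This map is nonexpansive in the maximum norm. On an acyclic graph, followers that use it keep zero gap with at most unit speed in each coordinate. The same holds for $n=1$.

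## VI. Conclusion

We determined the speed needed to maximize individual robustness up to precision $\delta$ for Euclidean distance tasks on acyclic dependency graphs. The optimal exponent of $1/\delta$ is $D/2$ for deterministic local schemes and $1-2^{-D}$ for coordinated schemes. A directed cycle rules out local schemes for small $\delta$, whereas coordination still handles always tasks with suitably separated window endpoints at speed $O(1/\delta)$.

We have not determined the optimal coordinated exponent on a fixed graph with a cycle. Randomized schemes and agents with bounded acceleration also remain open.
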